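\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}
\newcommand{\A}[1]{\textbf{A}\ref{#1}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\W}{\mathbf{W}_1}
\newcommand{\SW}{\mathbf{SW}_1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\wc}{\xrightarrow{w}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\hth}{\hat\theta_n}
\newcommand{\ths}{\theta_\star}
\newcommand{\hF}{\hat F_n}
\newcommand{\sst}{s_\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{Central Limit Theorems for Minimum Sliced-Wasserstein Estimators\\ with Heavy Tails and Few Generated Samples}
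\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models are often fitted by minimizing the Sliced-Wasserstein (SW) distance to the data. Nadjahi, Durmus, \c{S}im\c{s}ekli and Badeau proved a central limit theorem for the resulting estimator of order one. They assume that the empirical process converges in $\mathcal L^1$, which is now known to require more than a finite variance. Their theorem also uses the exact model distribution and all projections, whereas algorithms use $m$ generated samples and $L$ projections. We first show that the assumption on the empirical process can be deleted. A finite first moment, which is needed to define the estimator, is the only tail condition. We then extend the theorem to finite $m$ and $L$, where $L$ may grow arbitrarily slowly. With $n$ observations, the rate is $\sqrt n$ in every identifiable differentiable model if and only if $n=O(m)$. Under one more regularity condition, which holds for Gaussian models and stable location models, $\sqrt n=O(m)$ is enough: for $m=o(n)$ the estimator has Gaussian fluctuations and an explicit bias of order $1/m$. This second threshold is sharp already for Gaussian data.
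\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_n$ be independent and identically distributed (i.i.d.) observations in $\R^d$, with empirical measure $\hat\mu_n$. Given a model $\{\mu_\theta:\theta\in\Theta\}$ and a distance $\mathbf D$ between probability measures, minimum distance estimation \cite{wolfowitz,pollard80} selects a parameter in
\begin{equation}\label{eq:mde}
\argmin_{\theta\in\Theta}\ \mathbf D(\hat\mu_n,\mu_\theta).
\end{equation}
A generative model gives access to $\mu_\theta$ only through simulation. One then draws $m$ i.i.d.\ points from $\mu_\theta$, forms their empirical measure $\hat\mu_{\theta,m}$, and selects a parameter in \cite{bernton}
\begin{equation}\label{eq:mede}
\argmin_{\theta\in\Theta}\ \E\big[\mathbf D(\hat\mu_n,\hat\mu_{\theta,m})\,\big|\,Y_{1:n}\big].
\end{equation}
The Sliced-Wasserstein (SW) distance \cite{rabin} is a common choice for $\mathbf D$, because it is computed by projecting and sorting \cite{deshpande}. With this choice, \eqref{eq:mde} is the minimum SW estimator (MSWE) and \eqref{eq:mede} is the minimum expected SW estimator (MESWE).

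Nadjahi et al.\ \cite{nadjahi} proved that both estimators are consistent. For the MSWE of order one in a well-specified model, they also proved a central limit theorem (CLT) with rate $\sqrt n$ in every dimension \cite[Theorem 6]{nadjahi}, following univariate results in \cite{bassetti,bernton}. The proof applies the theory of Pollard \cite{pollard80}, and so it assumes that the empirical process of the projected data converges weakly in $\mathcal L^1$. Goldfeld et al.\ \cite{goldfeld} verified this assumption under a moment of order $2+\epsilon$. Xu and Huang \cite[Theorem 1]{xu}, extending \cite{delbarrio}, showed that it holds if and only if
\begin{equation}\label{eq:L21}
\int_0^\infty \sqrt{\PP(\|Y_1\|>t)}\dd t<\infty .
\end{equation}
This is therefore as far as that method can go. Condition \eqref{eq:L21} excludes every law with infinite variance, including the stable laws used in the experiments of \cite{nadjahi}. Limit laws are also known for estimators based on other distances: see \cite{fan} for weighted sliced distances of $\mathcal L^2$ type, and \cite{sadhu} for \eqref{eq:mede} with the Gaussian-smoothed Wasserstein distance. These works also require the empirical distance itself to be of order $n^{-1/2}$.

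Less is known about the MESWE. Bellemare et al.\ \cite{bellemare} showed on Bernoulli models that the expected Wasserstein loss can have the wrong minimizer when $m$ is finite; see also \cite{fatras}. We know of no rate or limit law for the MESWE. The asymptotic effect of using finitely many projections was left open in \cite[Section 4]{nadjahi}.

In this paper, we prove the CLT of \cite{nadjahi} without \eqref{eq:L21}. The estimator thus converges at rate $\sqrt n$ even when the distance that it minimizes does not. The same theorem covers the MESWE when $n=O(m)$, and any diverging number of random projections. We show that $n=O(m)$ cannot be relaxed under these assumptions. We then prove that in slightly more regular models the error is of order $n^{-1/2}+m^{-1}$, and we identify both terms. In such models, about $\sqrt n$ generated samples suffice to obtain the parametric rate.

Our starting point is to subtract the value of the criterion at the true parameter. This is the classical way to avoid moment conditions in least absolute deviation regression \cite{pollard91,knight}. Here the criterion is not convex in $\theta$, so the rate needs a separate argument, which we base on a pointwise truncation inequality. For the MESWE, we write the criterion as an integral of Bernoulli losses of the kind considered in \cite{bellemare}, and we expand these losses to second order.

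We illustrate the results on the two parametric families of \cite{nadjahi}. For the stable location model, we obtain a CLT that was not available before. For the Gaussian model, we show that $\sqrt n=O(m)$ is necessary and sufficient for the rate $\sqrt n$.

\section{Preliminaries and Technical Background}\label{sec:prelim}

Let $\Theta\subset\R^{d_\theta}$, and let $\theta\mapsto\mu_\theta$ be a Borel map into $\mathcal P_1(\R^d)$, the set of probability measures with a finite first moment. As in the CLT of \cite{nadjahi}, the observations have law $\mu_{\ths}$, where $\ths$ is an interior point of $\Theta$. We write $\wc$ for convergence in distribution.

\textbf{Sliced-Wasserstein distance.}
Let $\sigma$ be the uniform distribution on the unit sphere $\Sph$. For $u\in\Sph$, let $u^\star_\sharp\mu$ be the image of $\mu$ under $y\mapsto\ps uy$. The SW distance of order one is
\[
\SW(\mu,\mu')=\int_{\Sph}\W(u^\star_\sharp\mu,u^\star_\sharp\mu')\dd\sigma(u),
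\]
where $\W$ is the Wasserstein distance of order one. On the real line, $\W$ is the $\mathcal L^1$ distance between distribution functions. We therefore work on $\mathsf X=\Sph\times\R$ with the measure $\nu=\sigma\otimes\mathrm{Leb}$. For $x=(u,t)\in\mathsf X$ and $q\in[0,1]$, set
\[
F_\theta(x)=\mu_\theta\{y:\ps uy\le t\},\qquad \hF(x)=\hat\mu_n\{y:\ps uy\le t\},\qquad s(q)=\sqrt{q(1-q)},
\]
and write $F=F_{\ths}$ and $\sst=s\circ F$.

Let $G_n=\sqrt n(\hF-F)$. Let $G$ be a jointly measurable centered Gaussian process on $\mathsf X$ with
\[
\E[G(u,t)G(u',t')]=\mathrm{Cov}\big(\mathbf 1\{\ps u{Y_1}\le t\},\mathbf 1\{\ps{u'}{Y_1}\le t'\}\big).
\]
Such a process is obtained by expanding the centered indicators in an orthonormal basis of $\mathcal L^2(\mu_{\ths})$. Both $G_n(x)$ and $G(x)$ have variance $\sst(x)^2$. The paths of $G$ need not be $\nu$-integrable.

\textbf{Estimators.}
Let $\sigma_L$ be the empirical measure of $L$ i.i.d.\ directions with law $\sigma$. The directions, the observations and the generated samples are independent. We allow $L=\infty$ and $m=\infty$, with $\sigma_\infty=\sigma$ and $\hat\mu_{\theta,\infty}=\mu_\theta$. Throughout, $m=m(n)$ and $L=L(n)$ are deterministic sequences in $\{1,2,\dots\}\cup\{\infty\}$ that tend to infinity. The criterion is
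\[
M_n(\theta)=\E\Big[\int_{\Sph}\W(u^\star_\sharp\hat\mu_n,u^\star_\sharp\hat\mu_{\theta,m})\dd\sigma_L(u)\,\Big|\,Y_{1:n},\sigma_L\Big],
\]
and $\hth$ denotes any $\Theta$-valued random variable such that
\begin{equation}\label{eq:est}
M_n(\hth)\le\inf_{\theta\in\Theta}M_n(\theta)+\eta_n,\qquad 0\le \eta_n=\oP(n^{-3/4}).
\end{equation}
This includes the MSWE ($m=L=\infty$) and the MESWE ($L=\infty$). Such a variable always exists. Indeed, $M_n(\theta)$ is a $1$-Lipschitz function of $\mu_\theta$ in the separable space $(\mathcal P_1(\R^d),\W)$, so the infimum can be taken over a fixed countable set.

\textbf{Differentiability.}
Let $(g_\theta)$ be a family of measurable functions on $\mathsf X$, let $\dot g\in\mathcal L^1(\nu)^{d_\theta}$, and put $e_\theta=g_\theta-g_{\ths}-\ps{\theta-\ths}{\dot g}$. We call the family \emph{differentiable at $\ths$}, with derivative $\dot g$, if
\begin{equation}\label{eq:diff}
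\int|e_\theta|\dd\nu=o(\|\theta-\ths\|)\qquad\text{as }\theta\to\ths .
\end{equation}
When $L$ takes finite values, and only then, we require this to hold direction by direction. That is, there must be measurable functions $\rho_\delta:\Sph\to[0,\infty]$ with $\lim_{\delta\to0}\int\rho_\delta\dd\sigma=0$ such that
\begin{equation}\label{eq:diffslice}
\int_\R|e_\theta(u,t)|\dd t\le\|\theta-\ths\|\,\rho_\delta(u)\qquad\text{for all $u$ and all }\|\theta-\ths\|\le\delta .
\end{equation}

\section{Asymptotic Guarantees under a First Moment}

This section states our results. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Rate of convergence and limit law}

We use two assumptions on the model.

\begin{assumption}\label{a:sep}
For every $\epsilon>0$, $\inf\{\SW(\mu_\theta,\mu_{\ths}):\theta\in\Theta,\ \|\theta-\ths\|\ge\epsilon\}>0$.
\end{assumption}

\begin{assumption}\label{a:diff}
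The family $(F_\theta)$ is differentiable at $\ths$, and the coordinates of its derivative $D$ are linearly independent in $\mathcal L^1(\nu)$.
\end{assumption}

For $L=\infty$, these are Assumptions 6 and 7 of \cite{nadjahi}.\footnote{As printed, Assumption 7 of \cite{nadjahi} only asks that the left side of \eqref{eq:diff} tend to zero, which does not determine $D$. We read it as \eqref{eq:diff}, the condition required by the theorems of \cite{pollard80} that are applied there.} We need none of the other numbered assumptions of that paper. In particular we do not use its Assumption 8, which is equivalent to \eqref{eq:L21}.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Assume \A{a:sep} and \A{a:diff}. Then $\hth-\ths=\OP\big(\min(n,m)^{-1/2}\big)$.
\end{theorem}

To describe the limit, let $w(y,v)=\E|y+v\xi|$, where $\xi$ is standard normal. For $\tau\ge0$ and $h\in\R^{d_\theta}$, define
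\[
\Lambda_\tau(h)=\int\Big\{w\big(G-\ps hD,\tau\sst\big)-w\big(G,\tau\sst\big)\Big\}\dd\nu .
\]
The integrand is bounded in absolute value by $\|h\|\|D\|$, so $\Lambda_\tau$ is finite whatever the tails of the data. In particular,
\[
\Lambda_0(h)=\int\big\{|G-\ps hD|-|G|\big\}\dd\nu .
\]

\begin{theorem}[CLT without a tail condition]\label{thm:clt}
Assume \A{a:sep} and \A{a:diff}, and let $\sqrt{n/m}\to\tau\in[0,\infty)$. The set $\mathsf S_\tau=\argmin_{h\in\R^{d_\theta}}\Lambda_\tau(h)$ is almost surely non-empty, compact and convex, and the following hold.
\begin{enumerate}
\item[(a)] If $\mathsf S_\tau$ is almost surely a single point, which is always the case when $\tau>0$, then
\[
\sqrt n(\hth-\ths)\wc\argmin_{h\in\R^{d_\theta}}\Lambda_\tau(h).
\]
\item[(b)] In all cases, $\limsup_n\PP\big(\sqrt n(\hth-\ths)\in\mathsf C\big)\le\PP(\mathsf S_\tau\cap\mathsf C\ne\emptyset)$ for every closed set $\mathsf C$.
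\item[(c)] In all cases, $\sqrt n\big(\inf_\Theta M_n-M_n(\ths)\big)\wc\min_h\Lambda_\tau(h)$.
\end{enumerate}
\end{theorem}

Consider the MSWE, for which $\tau=0$. If \eqref{eq:L21} holds, then $G$ is integrable and (a) is \cite[Theorem 6]{nadjahi}. If \eqref{eq:L21} fails, then $\sqrt n\,\SW(\hat\mu_n,\mu_{\ths})$ is not bounded in probability \cite[Theorem 1(2)]{xu}. By (c), neither is $\sqrt n\inf_\theta\SW(\hat\mu_n,\mu_\theta)$. So \eqref{eq:L21} is necessary for the limit law of the goodness-of-fit statistic \cite[Theorem 5]{nadjahi}, although the estimator does not need it. The first moment cannot be dropped, since $\SW(\hat\mu_n,\mu)=\infty$ when $\mu\notin\mathcal P_1(\R^d)$. Note also that the limit does not depend on how fast $L$ grows.

For $\tau=0$, uniqueness of the minimizer is assumed in \cite{nadjahi}, and it can fail. For the laws on $\{0,1,2\}$ with weights $(\theta,1/3,2/3-\theta)$, the set $\mathsf S_0$ is the interval between $G(1,0)$ and $G(1,1)$. The next criterion involves only the model.

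\begin{proposition}[Uniqueness]\label{prop:unique}
Assume \A{a:diff}. Suppose that for every $u$, the function $F(u,\cdot)$ is continuous and positive, $D(u,\cdot)$ is continuous, and $\liminf_{t\to-\infty}\|D(u,t)\|/\sst(u,t)<\infty$. Suppose also that for every $v\neq0$, there is a set of directions $u$ of positive measure for which $\ps v{D(u,\cdot)}$ has no zero in some neighborhood of $-\infty$. Then $\mathsf S_0$ is almost surely a single point.
\end{proposition}

\subsection{Necessity of $n=O(m)$ in general models}

Theorem~\ref{thm:rate} gives the rate $\sqrt n$ when $n=O(m)$. No weaker condition on $m$ does so under the same assumptions.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge1$, and let $m(n)\to\infty$ satisfy $\liminf_n m(n)/n=0$. There is a one-parameter model on $\R^d$ that satisfies \A{a:sep} and \A{a:diff}, and a subsequence of sample sizes along which $\sqrt n(\hth-\ths)\to-\infty$ in probability.
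\end{theorem}

\subsection{Asymptotic normality with few generated samples}

Regular models need far fewer generated samples. The relevant condition is differentiability after the variance-stabilizing transformation of the binomial law. Put $A_\theta=2\arcsin\sqrt{F_\theta}$.

\begin{assumption}\label{a:arcsin}
The family $(A_\theta)$ is differentiable at $\ths$, with derivative $\dot A$. There is $K<\infty$ such that $\sup_{\mathsf X}|F_\theta-F|\le K\|\theta-\ths\|$ for all $\theta$ near $\ths$.
\end{assumption}

This assumption is compatible with infinite variance, as Section~\ref{sec:examples} shows. By Lemma~\ref{lem:arcsin}, under \A{a:diff} and \A{a:arcsin} we have $D=\sst\dot A$, and the matrix
\[
H=\int\sst\,\dot A\dot A^\top\dd\nu
\]
is finite and positive definite. Define
\begin{equation}\label{eq:phib}
\varphi(y)=H^{-1}\!\int\big(\mathbf 1\{\ps uy\le t\}-F(u,t)\big)\dot A(u,t)\dd\nu(u,t),
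\qquad
b=\frac13H^{-1}\!\int(2F-1)\dot A\dd\nu .
\end{equation}
The function $\varphi$ is bounded and $\E[\varphi(Y_1)]=0$. Let $\Sigma$ be the covariance matrix of $\varphi(Y_1)$.

\begin{theorem}[Expansion of the MESWE]\label{thm:small}
Assume \A{a:sep}, \A{a:diff} and \A{a:arcsin}, and let $m/n\to0$. Then
\[
\hth-\ths=\frac1n\sum_{i=1}^n\varphi(Y_i)+\frac bm+\oP\Big(\frac1{\sqrt n}+\frac1m\Big).
\]
\end{theorem}

\begin{corollary}[Threshold at $m\asymp\sqrt n$]\label{cor:threshold}
Assume \A{a:sep}, \A{a:diff} and \A{a:arcsin}.
\begin{enumerate}
\item[(a)] If $m/n\to0$ and $\sqrt n/m\to\beta\in[0,\infty)$, then $\sqrt n(\hth-\ths)\wc\mathcal N(\beta b,\Sigma)$.
\item[(b)] If $m/\sqrt n\to0$, then $m(\hth-\ths)\to b$ in probability.
\item[(c)] For every sequence $m\to\infty$, $\hth-\ths=\OP(n^{-1/2}+m^{-1})$. If $b\ne0$, then $\sqrt n(\hth-\ths)$ is bounded in probability if and only if $\sqrt n=O(m)$.
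\end{enumerate}
\end{corollary}

The change of limit law has a simple cause. Averaging over the generated sample smooths the absolute value in the $\mathcal L^1$ criterion at scale $m^{-1/2}$. When $m=o(n)$, the data fluctuate on a smaller scale, on which the criterion is quadratic. The estimator then behaves like a weighted least squares estimator with weight $1/\sst$.

\section{Examples}\label{sec:examples}

We check the assumptions for the two parametric families simulated in \cite{nadjahi}. Let $Z$ be a spherically symmetric random vector with $\E\|Z\|<\infty$. Suppose that its first coordinate $Z_1$ has distribution function $\Psi$ and a bounded, continuous, positive density $f$. Put $g=2\arcsin\sqrt\Psi$. Then $g'=f/s(\Psi)$ is positive and has integral $\pi$, whatever the tails of $Z$.

\textbf{Location models and stable distributions:}
Let $\mu_\theta$ be the law of $\theta+Z$, for $\theta\in\R^d$. We have $\W(u^\star_\sharp\mu_\theta,u^\star_\sharp\mu_{\ths})=|\ps u{\theta-\ths}|$, which gives \A{a:sep}. The gradients of $F_\theta(u,t)$ and $A_\theta(u,t)$ in $\theta$ are
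\[
-u\,f(t-\ps u\theta)\qquad\text{and}\qquad -u\,g'(t-\ps u\theta).
\]
Translations act continuously on $\mathcal L^1(\R)$. Hence both gradients are continuous in $\theta$ as elements of $\mathcal L^1(\mathrm dt)$, uniformly in $u$. Integrating along the segment from $\ths$ to $\theta$ gives \eqref{eq:diffslice}, with $\rho_\delta$ independent of $u$. The coordinates of $D$ are linearly independent and $f$ is bounded, so \A{a:diff} and \A{a:arcsin} hold. Proposition~\ref{prop:unique} applies, because $g'$ is integrable and $\ps v{D(u,\cdot)}$ has no zero when $\ps vu\ne0$. Finally, $b=0$ by symmetry.

Thus $\sqrt n(\hth-\ths)$ has a limit law whenever $n/m$ has a finite limit, and in particular for the MSWE. It is asymptotically $\mathcal N(0,\Sigma)$ when $m=o(n)$ and $\sqrt n=O(m)$. This covers the stable laws with $\E[\mathrm e^{\mathrm i\ps zZ}]=\mathrm e^{-\|z\|^\alpha}$ for all $\alpha\in(1,2)$, including the value $\alpha=1.8$ used in \cite{nadjahi}. None of them satisfies \eqref{eq:L21}.

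\textbf{Gaussian distributions with unknown scale:}
Let $Z$ be standard Gaussian. For $\theta=(\mathbf a,\varsigma)\in\R^d\times(0,\infty)$, let $\mu_\theta$ be the law of $\mathbf a+\varsigma Z$, and let $\ths=(0,1)$. By Jensen's inequality and symmetry,
\[
\W(u^\star_\sharp\mu_\theta,u^\star_\sharp\mu_{\ths})=\E|\ps u{\mathbf a}+(\varsigma-1)Z_1|\ge\max\big(|\ps u{\mathbf a}|,\ |\varsigma-1|\,\E|Z_1|\big),
\]
which gives \A{a:sep}. With $y=(t-\ps u{\mathbf a})/\varsigma$, the two gradients are $-\varsigma^{-1}f(y)(u,y)$ and $-\varsigma^{-1}g'(y)(u,y)$. The functions $(1+|y|)f(y)$ and $(1+|y|)g'(y)$ are bounded and integrable, and dilations also act continuously on $\mathcal L^1(\R)$. So \A{a:diff} and \A{a:arcsin} follow as above. Proposition~\ref{prop:unique} applies too, since $\ps v{D(u,\cdot)}/f$ is an affine function, and it is non-zero for almost every $u$ when $v\ne0$.

The matrix $H$ is block diagonal and the location part of $b$ vanishes. The scale part is
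\[
b_\varsigma=-\frac{\int_\R t\,(2\Psi(t)-1)\,g'(t)\dd t}{3\int_\R t^2f(t)\,g'(t)\dd t}<0 .
\]
For $m=o(n)$, the MESWE therefore has a downward bias of order $1/m$ in the scale. It converges at rate $\sqrt n$ if and only if $\sqrt n=O(m)$.

\section{Conclusion}

We showed that (i) the CLT for the minimum SW estimator needs no tail condition beyond a first moment, (ii) it extends to $m$ generated samples when $n=O(m)$, and to any diverging number of projections, and (iii) in regular models, $m$ can be reduced to order $\sqrt n$, and the limit then becomes Gaussian. Both thresholds on $m$ are sharp. Like the CLT of \cite{nadjahi}, our results concern the order $p=1$ and well-specified models. They treat the expectation in \eqref{eq:mede} as exact, so they do not cover an average over finitely many fixed generated datasets.

\appendix

\section{Preliminaries}

From now on we translate $\Theta$ so that $\ths=0$, except in the proof of Theorem~\ref{thm:lower}. We write
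\[
\nu_n=\sigma_{L(n)}\otimes\mathrm{Leb},\qquad \Delta_\theta=F_\theta-F,\qquad c=\sqrt{2/\pi},\qquad c_d=\int|u_1|\dd\sigma(u)>0 .
\]
The letter $C$ denotes absolute constants. The variable $B_{m,q}$ is binomial with parameters $m$ and $q$, and $U$ is an independent uniform variable on $[0,1]$. The standard normal distribution function is $\Phi$. We use four classical results.

\textbf{Berry--Esseen bound} \cite[Section XVI.5]{feller}. For all $m\ge1$ and $q\in(0,1)$,
\begin{equation}\label{eq:BE}
\sup_y\Big|\PP(B_{m,q}\le y)-\Phi\Big(\frac{y-mq}{\sqrt m\,s(q)}\Big)\Big|\le\frac C{\sqrt m\,s(q)},
\quad\text{and so}\quad
\max_j\PP(B_{m,q}=j)\le\frac{2C}{\sqrt m\,s(q)} .
\end{equation}

\textbf{Local limit theorem} (Stirling's formula). If $q_m\to q\in(0,1)$ and the integers $j_m$ satisfy $j_m-mq_m=o(\sqrt m)$, then
\begin{equation}\label{eq:LLT}
2\sqrt m\,\PP(B_{m,q_m}=j_m)\to c/s(q).
\end{equation}

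\textbf{Edgeworth expansion for lattice laws} \cite[Section XVI.4, Theorem 2]{feller}. For fixed $q\in(0,1)$, uniformly in $z\in\R$,
\begin{equation}\label{eq:Edge}
\PP\Big(B_{m,q}+U-\tfrac12\le mq+z\sqrt m\,s(q)\Big)=\Phi(z)+\frac{1-2q}{6\sqrt m\,s(q)}(1-z^2)\Phi'(z)+o(m^{-1/2}).
\end{equation}

\textbf{Uniform convergence over half-spaces} \cite[Sections 2.5 and 2.6]{vdvw}. Half-spaces form a Vapnik--Chervonenkis class, so for every law of the data,
\begin{equation}\label{eq:VC}
\|\hF-F\|_\infty=\OP(n^{-1/2}).
\end{equation}

\section{Preliminary results}

\subsection{The binomial loss}

For $a,q\in[0,1]$, let $\ell_m(a,q)=\E|B_{m,q}/m-a|$ and $\ell_\infty(a,q)=|q-a|$. The number of generated points in a half-space is binomial. By Fubini's theorem,
\begin{equation}\label{eq:repr}
M_n(\theta)=\int\ell_m(\hF,F_\theta)\dd\nu_n .
\end{equation}
The function $\ell_m(a,\cdot)$ is $1$-Lipschitz, by the monotone coupling of binomial laws. Jensen's inequality and the triangle inequality give
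\begin{equation}\label{eq:ell}
|q-a|\le\ell_m(a,q)\le|q-a|+\ell_m(q,q),\qquad \ell_m(q,q)\le\min\big(2s(q)^2,\ s(q)/\sqrt m\big).
\end{equation}
For finite $m$, $\ell_m(a,\cdot)$ is a polynomial. We denote its first two derivatives by $\psi_m(a,\cdot)$ and $\kappa_m(a,\cdot)$, and we set
\[
V_m(a,q)=\frac{s(q)\,\psi_m(a,q)}{c\sqrt m}.
\]

\begin{lemma}\label{lem:binom}
Let $3\le m<\infty$.
\begin{enumerate}
\item[(a)] $\psi_m(a,q)=1-2\PP(B_{m-1,q}+U\le ma)$.
\item[(b)] $0\le\kappa_m(a,q)\le C\sqrt m/s(q)$ and $|V_m(a,q)|\le C(|a-q|+1/m)$.
\item[(c)] If $q_m\to q\in(0,1)$ and $\sqrt m(a_m-q_m)\to0$, then $\kappa_m(a_m,q_m)/\sqrt m\to c/s(q)$.
\item[(d)] If $q\in(0,1)$ is fixed and $\sqrt m(a_m-q)\to0$, then
\[
V_m(a_m,q)=-(a_m-q)-\frac{2q-1}{3m}+o\Big(|a_m-q|+\frac1m\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For any function $\chi$, we have $\partial_q\E[\chi(B_{m,q})]=m\,\E[\chi(B_{m-1,q}+1)-\chi(B_{m-1,q})]$. Since $|y+1|-|y|=\E[\mathrm{sign}(y+U)]$, this gives (a). A second application gives
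\[
\kappa_m(a,q)=2(m-1)\,\PP(ma-1<B_{m-2,q}+U\le ma).
\]
Given $U$, this event says that $B_{m-2,q}$ equals one particular integer, which lies within distance $2$ of $ma$. So the bound on $\kappa_m$ follows from \eqref{eq:BE}, and (c) follows from \eqref{eq:LLT}.

Next, $|ma-U-(m-1)q|\le m|a-q|+1$. Condition on $U$ in (a), apply \eqref{eq:BE}, and use $|\Phi(z)-1/2|\le|z|$. This gives $|\psi_m(a,q)|\le C(1+m|a-q|)/(\sqrt m\,s(q))$, which completes (b).

For (d), apply \eqref{eq:Edge} with $m-1$ in place of $m$, at $z=(q-\frac12)/(\sqrt{m-1}\,s(q))$. Since $\Phi'(0)=c/2$,
\[
\PP(B_{m-1,q}+U\le mq)=\frac12+\frac{c}{2\sqrt m\,s(q)}\Big(q-\frac12+\frac{1-2q}6\Big)+o(m^{-1/2}).
\]
The bracket equals $(2q-1)/3$, so $V_m(q,q)=-(2q-1)/(3m)+o(1/m)$. The variable $B_{m-1,q}+U$ has density $y\mapsto\PP(B_{m-1,q}=\lfloor y\rfloor)$. By (a) and \eqref{eq:LLT},
\[
\psi_m(a_m,q)-\psi_m(q,q)=-2\int_{mq}^{ma_m}\PP(B_{m-1,q}=\lfloor y\rfloor)\dd y=-\frac{c\sqrt m}{s(q)}(a_m-q)(1+o(1)).
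\]
Adding the two estimates proves (d).
\end{proof}

\subsection{Integration over random directions}

Let $f_n\ge0$ be a measurable function of the observations and of $x\in\mathsf X$. The directions are independent of the observations, so
\begin{equation}\label{eq:mean}
\E\int f_n\dd\nu_n=\int\E[f_n]\dd\nu .
\end{equation}
Part (c) of the next lemma replaces weak convergence in $\mathcal L^1$. For $L=\infty$, it is an instance of a known principle for integral functionals \cite{cremers}.

\begin{lemma}\label{lem:int}
Let $g\in\mathcal L^1(\nu)$ be non-negative.
\begin{enumerate}
\item[(a)] Let $f_n$ be measurable functions of the observations and of $x$, with $|f_n|\le g$. Then $\int f_n\dd\nu_n-\int f_n\dd\nu=\oP(1)$.
\item[(b)] If in addition $f_n(x)\to0$ in probability for $\nu$-almost every $x$, then $\int|f_n|\dd\nu_n=\oP(1)$.
\item[(c)] Let $\Xi:\mathsf X\times\R\to\R^k$ be measurable and continuous in its second argument, with $\|\Xi(x,z)\|\le g(x)$. Then $\int\Xi(x,G_n(x))\dd\nu_n(x)\wc\int\Xi(x,G(x))\dd\nu(x)$.
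\item[(d)] Let $e_\theta$ be the remainder of a family that is differentiable at $0$, and let $\delta_n\to0$. Then $\sup_{0<\|\theta\|\le\delta_n}\|\theta\|^{-1}\int|e_\theta|\dd\nu_n=\oP(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bar g(u)=\int g(u,t)\dd t$ and $T>0$. Condition on the observations, and separate the directions with $\bar g\le T$ from the others. A variance bound for the first group gives
\[
\E\Big|\int f_n\dd\nu_n-\int f_n\dd\nu\Big|\le\frac T{\sqrt L}+2\int_{\{\bar g>T\}}\bar g\dd\sigma .
\]
Let $n\to\infty$ and then $T\to\infty$.

(b) Use \eqref{eq:mean} and dominated convergence.

(c) By (a) and the Cram\'er--Wold device, we may take $\nu_n=\nu$ and $k=1$. The $j$-th moment of the left side is $\int\E\prod_{i=1}^j\Xi(x_i,G_n(x_i))\dd\nu^{\otimes j}$. By the multivariate CLT and dominated convergence, it tends to the $j$-th moment of the right side. All these variables are bounded by $\int g\dd\nu$, so convergence of moments implies convergence in distribution.

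(d) For $L=\infty$ this is \eqref{eq:diff}. Otherwise, by \eqref{eq:diffslice}, the supremum is at most $\int\rho_{\delta_n}\dd\sigma_L$, whose expectation tends to zero.
\end{proof}

\subsection{Properties of the derivatives}

Under \A{a:diff}, $D=0$ almost everywhere on $\{\sst=0\}$. Indeed, on $\{F=0\}$ the quotients $\Delta_{\delta v}/\delta$ are non-negative for $\delta>0$, and they converge in $\mathcal L^1$ to $\ps vD$. This holds for both $v$ and $-v$, so $\ps vD=0$ there. The set $\{F=1\}$ is treated in the same way, and the same argument applies to $\dot A$ under \A{a:arcsin}. We choose versions of $D$ and $\dot A$ that vanish on $\{\sst=0\}$. By linear independence,
\[
\gamma=\min_{\|v\|=1}\int|\ps vD|\dd\nu>0 .
\]

Below, a term is called $\oP(r_n(\theta))$ \emph{uniformly} if it is bounded by $r_n(\theta)$ times one sequence of random variables, independent of $\theta$, that tends to zero in probability.

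\begin{lemma}\label{lem:arcsin}
Assume \A{a:diff} and \A{a:arcsin}, and put $\alpha_\theta=A_\theta-A_0$.
\begin{enumerate}
\item[(a)] $|\Delta_\theta-\sst\alpha_\theta|\le\alpha_\theta^2/4$.
\item[(b)] If $\delta_n\to0$, then $\int\alpha_\theta^2\dd\nu_n=\oP(\|\theta\|^{3/2})$ uniformly in $\|\theta\|\le\delta_n$.
\item[(c)] Almost everywhere, $D=\sst\dot A$ and $\|D\|\le K$. The matrix $H$ is finite and positive definite.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $F_\theta=(1-\cos A_\theta)/2$ and $\sst=(\sin A_0)/2$, so (a) is Taylor's formula. Since $A_0$ and $A_\theta$ lie in $[0,\pi]$,
\[
|\Delta_\theta|=\sin\frac{A_\theta+A_0}2\,\sin\frac{|\alpha_\theta|}2\ge\sin^2\frac{\alpha_\theta}2\ge\frac{\alpha_\theta^2}{\pi^2}.
\]
Thus $|\alpha_\theta|\le\pi\sqrt{K\|\theta\|}$ for small $\theta$. Write $\alpha_\theta=\ps\theta{\dot A}+e_\theta$. At each point, either $|\alpha_\theta|\le2|e_\theta|$ or $|\alpha_\theta|\le2\|\theta\|\|\dot A\|$. Hence, for $\|\theta\|\le\delta_n$,
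\[
\alpha_\theta^2\le2\pi\sqrt{K\|\theta\|}\,|e_\theta|+2\|\theta\|^{3/2}\|\dot A\|\min\big(2\sqrt{\delta_n}\|\dot A\|,\ \pi\sqrt K\big).
\]
Parts (d) and (b) of Lemma~\ref{lem:int} now give (b).

By (a), and by (b) with $L=\infty$, the function $\sst\dot A$ is a derivative of $(F_\theta)$ in the sense of \eqref{eq:diff}. So it equals $D$. For a unit vector $v$, $\ps vD$ is an $\mathcal L^1$ limit of functions bounded by $K$, which gives $\|D\|\le K$. Then $\sst\|\dot A\|^2\le K\|\dot A\|$ is integrable. Finally, $v^\top Hv=0$ implies $\ps vD=0$ almost everywhere, and so $v=0$.
\end{proof}

\section{Postponed proofs}\label{app:proofs}

\subsection{Rate of convergence: Proof of Theorem~\ref{thm:rate}}

\begin{proof}
\emph{Step 1: consistency.} Let $S_n(\theta)=\int|\Delta_\theta|\dd\nu_n$ and $S(\theta)=\SW(\mu_\theta,\mu_0)$. By \eqref{eq:est}, \eqref{eq:repr} and \eqref{eq:ell},
\[
S_n(\hth)\le\int\big\{2|\hF-F|+\ell_m(F,F)\big\}\dd\nu_n+\eta_n .
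\]
The integral has expectation $\int\{2\ell_n(F,F)+\ell_m(F,F)\}\dd\nu$. This tends to zero by \eqref{eq:ell} and dominated convergence, because $\int\sst^2\dd\nu\le\E\|Y_1\|<\infty$. Hence $S_n(\hth)=\oP(1)$.

To pass from $S_n$ to $S$, let $\mathrm m(\mu)=\int\|y\|\dd\mu(y)$. The SW distance from $\mu$ to the Dirac mass at the origin is $c_d\,\mathrm m(\mu)$. Therefore $\mathrm m(\mu_\theta)\le\mathrm m(\mu_0)+S(\theta)/c_d$. The map $u\mapsto\W(u^\star_\sharp\mu_\theta,u^\star_\sharp\mu_0)$ is Lipschitz with constant $\mathrm m(\mu_\theta)+\mathrm m(\mu_0)$. So, for all $\theta$,
\[
|S_n(\theta)-S(\theta)|\le\W(\sigma_L,\sigma)\big(2\,\mathrm m(\mu_0)+S(\theta)/c_d\big).
\]
Since $\W(\sigma_L,\sigma)=\oP(1)$, we get $S(\hth)=\oP(1)$. By \A{a:sep}, $\hth=\oP(1)$. Choose $\delta_n\to0$ such that $\PP(\|\hth\|\le\delta_n)\to1$.

\emph{Step 2: a truncation inequality.} Let $z_n=2|\hF-F|+\sst/\sqrt m$. The difference $\ell_m(\hF,F_\theta)-\ell_m(\hF,F)$ is at least $|\Delta_\theta|-z_n$ by \eqref{eq:ell}. It is also at least $-|\Delta_\theta|$, by the Lipschitz property. Therefore
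\begin{equation}\label{eq:trunc}
\ell_m(\hF,F_\theta)-\ell_m(\hF,F)\ge|\Delta_\theta|-\min\big(2|\Delta_\theta|,z_n\big).
\end{equation}
The right side is a $1$-Lipschitz function of $\Delta_\theta$. By Lemma~\ref{lem:int}(d), replacing $\Delta_\theta$ with $\ps\theta D$ changes its integral by $\oP(\|\theta\|)$, uniformly in $\|\theta\|\le\delta_n$.

By Lemma~\ref{lem:int}(a), $\int|\ps vD|\dd\nu_n\to\int|\ps vD|\dd\nu$ in probability for each $v$. The convergence is uniform over unit vectors, since the Lipschitz constant $\int\|D\|\dd\nu_n$ is $\OP(1)$. We obtain, uniformly in $0<\|\theta\|\le\delta_n$,
\begin{equation}\label{eq:lower}
\frac{M_n(\theta)-M_n(0)}{\|\theta\|}\ge\gamma-\int\min\Big(2\|D\|,\frac{z_n}{\|\theta\|}\Big)\dd\nu_n-\oP(1).
\end{equation}

\emph{Step 3: the rate.} Let $N=\min(n,m)$ and $R>0$, and put $I_{n,R}=\int\min(2\|D\|,\sqrt Nz_n/R)\dd\nu_n$. We have $M_n(\hth)-M_n(0)\le\eta_n$ and $\sqrt N\eta_n=\oP(1)$. So, on the event $R/\sqrt N\le\|\hth\|\le\delta_n$, \eqref{eq:lower} gives $I_{n,R}\ge\gamma-\oP(1)$.

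At every point, $\E[\sqrt Nz_n]\le3\sst\le2$. By Markov's inequality and \eqref{eq:mean},
\[
\limsup_{n\to\infty}\PP\big(\sqrt N\|\hth\|\ge R\big)\le\limsup_{n\to\infty}\PP(I_{n,R}\ge\gamma/2)\le\frac2\gamma\int\min\Big(2\|D\|,\frac2R\Big)\dd\nu .
\]
The right side tends to zero as $R\to\infty$, by dominated convergence.
\end{proof}

\subsection{Limit law: Proof of Theorem~\ref{thm:clt}}

We prove a slightly more general statement, which is also needed for Theorem~\ref{thm:small}. For $\lambda,\tau\ge0$, let
\[
\Xi_h(x,z)=w\big(\lambda z-\ps h{D(x)},\tau\sst(x)\big)-w\big(\lambda z,\tau\sst(x)\big),\qquad
\Lambda(h)=\int\Xi_h(x,G(x))\dd\nu(x).
\]

\begin{lemma}\label{lem:local}
Assume \A{a:sep} and \A{a:diff}. Let $r_n\to\infty$ satisfy $r_n/\sqrt n\to\lambda<\infty$ and $r_n/\sqrt m\to\tau<\infty$. Then $\mathsf S=\argmin\Lambda$ is non-empty, compact and convex, and it is a single point if $\tau>0$. For every closed set $\mathsf C$,
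\[
\limsup_n\PP(r_n\hth\in\mathsf C)\le\PP(\mathsf S\cap\mathsf C\neq\emptyset).
\]
Moreover, $r_n(\inf_\Theta M_n-M_n(0))\wc\min\Lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: the limit criterion.} The function $\Lambda$ is convex and Lipschitz. The function $w(\cdot,v)$ is $1$-Lipschitz and satisfies $|y|\le w(y,v)\le|y|+v$. So the argument for \eqref{eq:trunc} gives
\[
\frac{\Lambda(h)}{\|h\|}\ge\gamma-\int\min\Big(2\|D\|,\frac{2\lambda|G|+\tau\sst}{\|h\|}\Big)\dd\nu .
\]
The right side tends to $\gamma$ as $\|h\|\to\infty$. Hence $\mathsf S$ is non-empty, compact and convex.

For $v>0$, $w(\cdot,v)$ is strictly convex. For $h\ne h'$, the function $\ps{h-h'}D$ is non-zero on a subset of $\{\sst>0\}$ of positive measure. So $\Lambda$ is strictly convex when $\tau>0$.

\emph{Step 2: local convergence.} Let $\mathsf B_R$ be the closed ball of radius $R$ about the origin. Let $q_{n,h}(x)$ be the point of $[0,1]$ closest to $F(x)+\ps h{D(x)}/r_n$, and set
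\[
J_{n,h}=r_n\big\{\ell_m(\hF,q_{n,h})-\ell_m(\hF,F)\big\},\qquad\tilde\Lambda_n(h)=\int J_{n,h}\dd\nu_n .
\]
We have $|F_{h/r_n}-q_{n,h}|\le|\Delta_{h/r_n}-\ps hD/r_n|$. By Lemma~\ref{lem:int}(d),
\begin{equation}\label{eq:approx}
\sup_{h\in\mathsf B_R}\big|r_n\{M_n(h/r_n)-M_n(0)\}-\tilde\Lambda_n(h)\big|=\oP(1).
\end{equation}

Fix $h$, and fix $x$ with $\sst(x)>0$. For large $n$, $q_{n,h}=F+\ps hD/r_n$ at $x$. Let $\zeta_n=r_n(B_{m,q_{n,h}}/m-q_{n,h})$, with $\zeta_n=0$ if $m=\infty$. Taking the expectation over $\zeta_n$ only,
\[
r_n\ell_m(\hF,q_{n,h})=\E_{\zeta_n}\Big|\frac{r_n}{\sqrt n}G_n-\ps hD-\zeta_n\Big| .
\]
By \eqref{eq:BE}, $\zeta_n\wc\tau\sst(x)\xi$. The variances are bounded, so this convergence also holds in $\W$. Hence $\E|y-\zeta_n|\to w(y,\tau\sst(x))$ uniformly in $y$. The same is true with $h=0$. Since $G_n(x)=\OP(1)$, it follows that
\[
J_{n,h}(x)-\Xi_h(x,G_n(x))\to0\quad\text{in probability}.
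\]
Both terms are bounded by $\|h\|\|D(x)\|$, and so both vanish where $\sst=0$. By Lemma~\ref{lem:int}(b) and (c), the finite-dimensional laws of $\tilde\Lambda_n$ converge to those of $\Lambda$. Also $\tilde\Lambda_n(0)=0$, and $\tilde\Lambda_n$ has Lipschitz constant at most $\int\|D\|\dd\nu_n=\OP(1)$. Therefore $\tilde\Lambda_n\wc\Lambda$ in the space of continuous functions on $\mathsf B_R$.

\emph{Step 3: minimizers.} This step is the usual argmin argument \cite[Theorem 3.2.2]{vdvw}, in the form that allows several minimizers \cite{ferger}. By Theorem~\ref{thm:rate}, $\hat h_n=r_n\hth$ is bounded in probability. By \eqref{eq:est} and \eqref{eq:approx}, on the event $\{\hat h_n\in\mathsf B_R\}$,
\begin{equation}\label{eq:min}
r_n\big(\inf_\Theta M_n-M_n(0)\big)=\tilde\Lambda_n(\hat h_n)+\oP(1)=\min_{\mathsf B_R}\tilde\Lambda_n+\oP(1).
\end{equation}
The continuous mapping and portmanteau theorems give
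\[
\limsup_n\PP(\hat h_n\in\mathsf C\cap\mathsf B_R)\le\PP\Big(\inf_{\mathsf C\cap\mathsf B_R}\Lambda\le\min_{\mathsf B_R}\Lambda\Big)\le\PP(\mathsf S\cap\mathsf C\ne\emptyset)+\PP(\mathsf S\not\subset\mathsf B_R).
\]
As $R\to\infty$, both $\limsup_n\PP(\hat h_n\notin\mathsf B_R)$ and $\PP(\mathsf S\not\subset\mathsf B_R)$ tend to zero. This proves the bound for closed sets. Together with \eqref{eq:min} and $\min_{\mathsf B_R}\tilde\Lambda_n\wc\min_{\mathsf B_R}\Lambda$, it also proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Apply Lemma~\ref{lem:local} with $r_n=\sqrt n$, so that $\lambda=1$ and $\Lambda=\Lambda_\tau$. This gives (b), (c) and the properties of $\mathsf S_\tau$. When $\mathsf S_\tau$ is a single point, (b) implies (a) by the portmanteau theorem.
\end{proof}

\subsection{Uniqueness: Proof of Proposition~\ref{prop:unique}}

\begin{proof}
For each $u$, the process $G(u,\cdot)$ has the finite-dimensional laws of $t\mapsto W(F(u,t))-F(u,t)W(1)$, where $W$ is a Brownian motion. Replace $G(u,t)$ with $\limsup_jG(u,2^{-j}\lceil2^jt\rceil)$, or with $0$ if this is infinite. This is a jointly measurable modification, so by Fubini's theorem it almost surely leaves $\Lambda_0$ unchanged. For each $u$, the path $G(u,\cdot)$ is now almost surely continuous.

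Fix $u$. Choose $t_j\to-\infty$ such that $\|D(u,t_j)\|/\sqrt{q_j}$ is bounded, where $q_j=F(u,t_j)>0$. For every $R$, the event that $W(q_j)>R\sqrt{q_j}$ infinitely often has probability at least $1-\Phi(R)>0$. Since $q_j\to0$, Blumenthal's zero-one law shows that its probability is one. The same holds for $-W$. So, almost surely, for every integer $R$, each of the inequalities
\[
G(u,t)>R\|D(u,t)\|,\qquad G(u,t)<-R\|D(u,t)\|
\]
holds for arbitrarily negative $t$. This property and the continuity of the path can be expressed through dyadic values of $t$. By Fubini's theorem, almost surely they hold for almost every $u$. Fix such an outcome. For almost every $u$ and for all $h$, the continuous function $G(u,\cdot)-\ps h{D(u,\cdot)}$ then has arbitrarily negative zeros.

Suppose that $h+v$ and $h-v$ both minimize $\Lambda_0$, with $v\ne0$. By convexity, so does $h$. Since $|y+y'|+|y-y'|=2\max(|y|,|y'|)$,
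\[
0=\Lambda_0(h+v)+\Lambda_0(h-v)-2\Lambda_0(h)=2\int\big(|\ps vD|-|G-\ps hD|\big)_+\dd\nu .
\]
By continuity, for almost every $u$ we have $|\ps vD|\le|G-\ps hD|$ at every $t$. Hence $\ps v{D(u,\cdot)}$ has arbitrarily negative zeros for almost every $u$. This contradicts the hypothesis.
\end{proof}

\subsection{Lower bound: Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use measures carried by the first coordinate axis. For such measures, $\W(u^\star_\sharp\mu,u^\star_\sharp\mu')=|u_1|\W(\mu,\mu')$. So $M_n$ is the univariate criterion multiplied by $\int|u_1|\dd\sigma_L=c_d+\oP(1)$. This factor does not affect \eqref{eq:est}, and we drop it.

Choose $n_1<n_2<\cdots$ such that $m_j=m(n_j)$ satisfies
\[
m_j\ge3,\qquad m_j/n_j\le16^{-j},\qquad m_{j-1}/m_j\le16^{-j}\quad(j\ge2\text{ in the last condition}).
\]
Let $q_j=1/(4m_j)$. Partition $[0,\infty)$ into consecutive intervals $\mathsf I_1,\mathsf I_2,\dots$, closed on the left, with lengths $|\mathsf I_j|=2^{-j}/q_j$. For $\theta\in\Theta=[1/2,3/2]$, let $\mu_\theta$ be the law on $[0,\infty)$ with
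\[
\mu_\theta((t,\infty))=\theta q_j\qquad\text{for }t\in\mathsf I_j ,
\]
and let $\ths=1$. Then $\mu_\theta$ has mean $\theta$ and $\W(\mu_\theta,\mu_1)=|\theta-1|$, so \A{a:sep} holds. The function $F_\theta$ is affine in $\theta$, so \A{a:diff} holds with zero remainder.

Almost surely, $\hat\mu_n((t,\infty))$ is constant on $\mathsf I_j$. Call this value $\hat p_j$; it satisfies $\E|\hat p_j-q_j|\le\sqrt{q_j/n}$. Since $\ell_m(1-a,1-q)=\ell_m(a,q)$,
\[
M_n(\theta)=\sum_j|\mathsf I_j|\,\ell_m(\hat p_j,\theta q_j),\qquad M_n'(\theta)=\sum_j2^{-j}\psi_m(\hat p_j,\theta q_j).
\]
By Lemma~\ref{lem:binom}(b), $M_n$ is convex.

Fix $R>0$. Take $n=n_i$, $m=m_i$ and $\theta=1-R/\sqrt n$, with $i$ large enough that $\theta\ge1/2$. For $j<i$, Lemma~\ref{lem:binom}(b) gives
\[
\E|\psi_m(\hat p_j,\theta q_j)|\le C\Big(\frac1{\sqrt{mq_j}}+(1+R)\sqrt{\frac mn}\Big)\le C(3+R)\,4^{-i}.
\]
For $j\ge i$, we have $mq_j\le1/4$. By Lemma~\ref{lem:binom}(a),
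\[
\psi_m(\hat p_j,\theta q_j)\ge1-2m\hat p_j\ge\tfrac12-2m|\hat p_j-q_j|,\qquad\text{where}\quad\E\big[m|\hat p_j-q_j|\big]\le\sqrt{m/n}\le4^{-i}.
\]
Summing over $j$ gives $M_n'(\theta)\ge2^{-i}-\OP(4^{-i})$. So $M_n'(\theta)\ge2^{-i-1}$ with probability tending to one.

By convexity, $\eta_n\ge M_n(\hth)-M_n(\theta)\ge M_n'(\theta)(\hth-\theta)$. Hence $\hth\le\theta+2^{i+1}\eta_n$ on that event. Since $2^i\le n^{1/4}$, we obtain $\sqrt n(\hth-1)\le-R+\oP(1)$ along $(n_i)$. As $R$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Few generated samples: Proof of Theorem~\ref{thm:small} and Corollary~\ref{cor:threshold}}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $\eps_n=n^{-1/2}+m^{-1}$ and $T_n=n^{-1}\sum_{i=1}^n\varphi(Y_i)+b/m$. By \eqref{eq:phib},
\[
HT_n=\int Q_n\dot A\dd\nu,\qquad\text{where}\quad Q_n=\hF-F+\frac{2F-1}{3m}.
\]
Since $\varphi$ is bounded and centered, $T_n=\OP(\eps_n)$.

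\emph{Step 1: localization.} Apply Lemma~\ref{lem:local} with $r_n=\sqrt m$, so that $\lambda=0$ and $\tau=1$. The function $\Lambda$ is then deterministic, even and strictly convex, so $\mathsf S=\{0\}$. Hence $\sqrt m\,\hth=\oP(1)$. Also $\sqrt m\,\eps_n\to0$. We can therefore choose $\delta_n$ such that
\[
\eps_n=o(\delta_n),\qquad\delta_n=o(m^{-1/2}),\qquad\PP(\|\hth\|\le\delta_n)\to1 .
\]
All error terms below are uniform in $\|\theta\|\le\delta_n$. By \eqref{eq:repr} and Taylor's formula,
\begin{equation}\label{eq:taylor}
M_n(\theta)-M_n(0)=\int\psi_m(\hF,F)\Delta_\theta\dd\nu_n+\int R_\theta\dd\nu_n,\qquad
R_\theta=\int_F^{F_\theta}(F_\theta-q)\,\kappa_m(\hF,q)\dd q .
\end{equation}

\emph{Step 2: the linear term.} Let $\hat V_n=V_m(\hF,F)$. By Lemma~\ref{lem:binom}(b) and \eqref{eq:VC}, $\|\hat V_n\|_\infty=\OP(\eps_n)$. We use $|\psi_m|\le1$ and Lemma~\ref{lem:arcsin}(a) and (b), and then Lemma~\ref{lem:int}(d) for the family $(A_\theta)$. This gives
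\begin{align*}
\frac1{c\sqrt m}\int\psi_m(\hF,F)\Delta_\theta\dd\nu_n
&=\int\hat V_n\alpha_\theta\dd\nu_n+\oP\big(m^{-1/2}\|\theta\|^{3/2}\big)\\
&=\Big\langle\theta,\int\hat V_n\dot A\dd\nu_n\Big\rangle+\oP\big(\eps_n\|\theta\|+\|\theta\|^2\big),
\end{align*}
where we used $m^{-1/2}\|\theta\|^{3/2}\le\|\theta\|/m+\|\theta\|^2$.

Let $\omega_n=\|\hF-F\|_\infty+1/m$. This depends only on the observations, and $\omega_n=\OP(\eps_n)$. The functions $\hat V_n/\omega_n$ and $Q_n/\omega_n$ are bounded by an absolute constant. Fix $x$ with $\sst(x)>0$. Since $\sqrt m(\hF-F)(x)=\oP(1)$, Lemma~\ref{lem:binom}(d) shows that $(\hat V_n+Q_n)(x)/\omega_n\to0$ in probability. Recall that $\dot A=0$ where $\sst=0$. We apply Lemma~\ref{lem:int}(b) to the coordinates of $(\hat V_n+Q_n)\dot A/\omega_n$, and Lemma~\ref{lem:int}(a) to those of $Q_n\dot A/\omega_n$. We get
\[
\int\hat V_n\dot A\dd\nu_n=-\int Q_n\dot A\dd\nu+\oP(\eps_n)=-HT_n+\oP(\eps_n).
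\]
Therefore
\begin{equation}\label{eq:lin}
\frac1{c\sqrt m}\int\psi_m(\hF,F)\Delta_\theta\dd\nu_n=-\theta^\top HT_n+\oP\big(\eps_n^2+\|\theta\|^2\big).
\end{equation}

\emph{Step 3: the quadratic term.} Fix $\epsilon\in(0,1/2)$ and let $\mathsf X_\epsilon=\{\sst\ge\epsilon\}$. The function $2\arcsin\sqrt q$ is a primitive of $1/s(q)$. So Lemma~\ref{lem:binom}(b) and \A{a:arcsin} give
\[
0\le R_\theta\le C\sqrt m\,|\Delta_\theta||\alpha_\theta|\le CK\sqrt m\,\|\theta\||\alpha_\theta| .
\]
By Lemma~\ref{lem:int}(a) and (d),
\begin{equation}\label{eq:quadtail}
0\le\frac1{\sqrt m}\int_{\mathsf X\setminus\mathsf X_\epsilon}R_\theta\dd\nu_n\le CK\|\theta\|^2\Big(\int_{\mathsf X\setminus\mathsf X_\epsilon}\|\dot A\|\dd\nu+\oP(1)\Big).
\end{equation}

Now let $x\in\mathsf X_\epsilon$, and let $q$ lie between $F(x)$ and $F_\theta(x)$. Then $|q-F(x)|\le K\delta_n$, so for large $n$ the point $q$ stays in a fixed compact subset of $(0,1)$. With probability tending to one, $\|\hF-F\|_\infty\le\delta_n$, and then $|\hF(x)-q|\le(K+1)\delta_n=o(m^{-1/2})$. Lemma~\ref{lem:binom}(c) holds along arbitrary sequences. By compactness, on this event $\kappa_m(\hF(x),q)=(1+o(1))\,c\sqrt m/\sst(x)$, uniformly in all such $x$ and $q$. Hence
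\[
\frac1{c\sqrt m}\int_{\mathsf X_\epsilon}R_\theta\dd\nu_n=\frac{1+\oP(1)}2\int_{\mathsf X_\epsilon}\frac{\Delta_\theta^2}{\sst}\dd\nu_n .
\]
Since $\|D\|\le K$, we have $|\Delta_\theta^2-\ps\theta D^2|/\sst\le(2K/\epsilon)\|\theta\||\Delta_\theta-\ps\theta D|$ on $\mathsf X_\epsilon$. Lemma~\ref{lem:int}(d) and (a) then give
\begin{equation}\label{eq:quadbulk}
\frac1{c\sqrt m}\int_{\mathsf X_\epsilon}R_\theta\dd\nu_n=\frac12\,\theta^\top\Big(\int_{\mathsf X_\epsilon}\sst\dot A\dot A^\top\dd\nu\Big)\theta+\oP(\|\theta\|^2).
\end{equation}
As $\epsilon\to0$, the matrix in \eqref{eq:quadbulk} tends to $H$. The integral on the right side of \eqref{eq:quadtail} tends to zero, because $\dot A$ is integrable and vanishes on $\{\sst=0\}$. Since $\epsilon$ is arbitrary,
\begin{equation}\label{eq:quad}
\frac1{c\sqrt m}\int R_\theta\dd\nu_n=\frac12\,\theta^\top H\theta+\oP(\|\theta\|^2).
\end{equation}

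\emph{Step 4: conclusion.} By \eqref{eq:taylor}, \eqref{eq:lin} and \eqref{eq:quad}, uniformly in $\|\theta\|\le\delta_n$,
\[
\frac{M_n(\theta)-M_n(0)}{c\sqrt m}=\frac12(\theta-T_n)^\top H(\theta-T_n)-\frac12T_n^\top HT_n+\oP\big(\eps_n^2+\|\theta\|^2\big).
\]
With probability tending to one, $\hth$ and $T_n$ both lie in the ball of radius $\delta_n$, which is contained in $\Theta$ for large $n$. Then $M_n(\hth)\le M_n(T_n)+\eta_n$. Moreover,
\[
\sqrt m\,\eps_n^2\ge\max\big(\sqrt m/n,\ m^{-3/2}\big)\ge n^{-3/4},
\]
so $\eta_n/\sqrt m=\oP(\eps_n^2)$. Evaluating the expansion at $\hth$ and at $T_n$ gives
\[
(\hth-T_n)^\top H(\hth-T_n)\le\oP\big(\eps_n^2+\|\hth-T_n\|^2\big).
\]
Since $H$ is positive definite, $\hth-T_n=\oP(\eps_n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Parts (a) and (b) follow from Theorem~\ref{thm:small} and the CLT for the bounded variables $\varphi(Y_i)$.

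For (c), note that all the proofs above remain valid along subsequences. Every subsequence has a further subsequence along which either $n=O(m)$ or $m/n\to0$. The bound $\OP(n^{-1/2}+m^{-1})$ follows from Theorem~\ref{thm:rate} in the first case and from Theorem~\ref{thm:small} in the second. So it holds for the whole sequence, and it gives the rate $\sqrt n$ when $\sqrt n=O(m)$. Otherwise, $m/\sqrt n\to0$ along some subsequence. If $b\neq0$, part (b) shows that $\sqrt n\|\hth-\ths\|\to\infty$ in probability along it.
\end{proof}

\end{document}
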